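# Biclique inequalities and the fractional total chromatic number: NP-hardness, and an exact formula near Δ+2 for large Δ

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fractional total chromatic number $\chi''_f(G)$ is the least $k$ such that the uniform vector with entries $1/k$ lies in the Total Matching Polytope of $G$. It lies between $\Delta+1$ and $\Delta+2$, and the complexity of computing it has been open. We prove that deciding whether $\chi''_f(G)=\Delta+1$ is NP-complete on $\Delta$-regular bipartite graphs, for every fixed $\Delta\ge3$. For large $\Delta$, even approximation within an absolute additive constant is NP-hard. In contrast, there is an absolute constant $\theta>0$ such that, if $\Delta$ is large and $\chi''_f(G)>\Delta+2-\theta$, then $\chi''_f(G)$ is determined by a single inequality and can be computed in polynomial time. This inequality is supported on a nearly complete balanced biclique or even clique.

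## 1. Introduction

Let $G=(V,E)$ be a simple graph of maximum degree $\Delta$. Its vertices and edges are its *elements*. A *total matching* is the union of a stable set $S$ and a matching of $G-S$. The *Total Matching Polytope* $P_T(G)$ is the convex hull of the characteristic vectors $(x,y)\in\{0,1\}^V\times\{0,1\}^E$ of total matchings. The *total chromatic number* $\chi''(G)$ is the least number of total matchings that cover all elements. Its linear relaxation is
$$\chi''_f(G):=\min\{k>0:\ \tfrac1k\mathbf 1\in P_T(G)\}.$$

Ferrarini and Gualandi [7] began the study of $P_T(G)$ in order to compute this relaxation by column generation, and they found the *even-clique* facets. Ferrarini [6] introduced the *balanced biclique* facets and a family of lifted non-balanced ones. Faenza and Ferrarini [4] enlarged the second family and described $P_T(K_{r,s})$. We ask what such inequalities say about the parameter that motivated them.

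Kilakos and Reed [14] proved the fractional form of the Total Coloring Conjecture, so that
$$\Delta+1\le\chi''_f(G)\le\Delta+2.$$
Ito, Kennedy and Reed [10] showed that the connected graphs attaining the upper bound are exactly the even cliques and the balanced bicliques. They also pointed out that the complexity of computing $\chi''_f$ was unknown; see also [13]. Meagher and Reed [16] computed it in polynomial expected time on random graphs. For fixed $\Delta$ and large girth, it is equal or arbitrarily close to $\Delta+1$ [11, 12].

Computing $\chi''$ is NP-hard, even on regular bipartite graphs [15, 18]. However, those reductions start from edge coloring, whose fractional version is polynomial. The hardness of optimizing over $P_T(G)$ does not settle the question either, since only uniform vectors have to be tested.

**Our contributions.** We prove the following.

- For every fixed $\Delta\ge3$, deciding whether $\chi''_f(G)=\Delta+1$ is NP-complete on $\Delta$-regular bipartite graphs (Theorem 1).
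- For every sufficiently large fixed $\Delta$, approximating $\chi''_f$ within an absolute additive constant is NP-hard on bipartite graphs (Theorem 2).
- For all graphs of sufficiently large maximum degree, bipartite or not, every value of $\chi''_f$ above $\Delta+2-\theta$ is given by an explicit formula that can be evaluated in polynomial time (Theorem 3 and Corollary 1). For large $\Delta$, this extends the theorem of [10] from one value to an interval of constant length.

**Outline.** Section 2 introduces the inequalities used throughout. Section 3 contains the hardness results, and Section 4 the exact formula. Section 5 lists open questions.

**Notation.** We write $N(v)$ for the neighborhood of $v$, $\delta(X)$ for the set of edges with exactly one end in $X$, and $E[X]$ for the set of edges inside $X$. For a vector $y$, we put $y(F)=\sum_{e\in F}y_e$. The fractional matching number of a graph $H$ is $\nu^*(H)$.

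We have $\chi''_f(G)\le k$ if and only if some random total matching contains each element with probability $1/k$. Equivalently, $G$ has a *fractional $k$-coloring*: each element receives a subset of $[0,k)$ of measure one, and the elements containing any given color form a total matching. All color sets are finite unions of intervals. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 2. Template inequalities

**Definition 1.** A *template* of $G$ is a graph $Q$ with $V(Q)\subseteq V$ that is isomorphic to $K_{\Delta,\Delta}$ or, if $\Delta$ is odd, to $K_{\Delta+1}$. It need not be a subgraph of $G$. Let $H_Q=(V(Q),E(Q)\setminus E)$ be its graph of missing edges. The *defect* of $Q$ is
$$\tau(Q):=\frac{2\,(|E(H_Q)|+\nu^*(H_Q))}{|V(Q)|}.$$
Let $\tau(G)$ be the minimum of $1$ and the defects of all templates.

The defect is a fractional version of the quantity used by Hilton [8, 9] to determine $\chi''$ for nearly complete graphs and nearly complete bipartite graphs.

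**Proposition 1.** *Let $Q$ be a template and let $c\ge0$ be a fractional vertex cover of $H_Q$. Then*
$$\sum_{v\in V(Q)}(1-c_v)x_v+\sum_{e\in E(Q)\cap E}y_e\le\frac{|V(Q)|}{2}\tag{1}$$
*is valid for $P_T(G)$. Consequently, $\chi''_f(G)\ge\Delta+2-\tau(G)$.*

**Proof:** Put $n=|V(Q)|$. Let $T$ be a total matching and $S=T\cap V(Q)$. Every edge of $Q$ inside $S$ belongs to $H_Q$.

Suppose that $Q$ is bipartite and that $S$ has $a$ and $b$ vertices on its two sides, with $a\ge b$. Then $c(S)\ge b$, and $T$ has at most $\Delta-a$ edges of $Q$. This gives (1).

If $Q$ is complete, then $T$ has at most $\lfloor(n-|S|)/2\rfloor$ edges of $Q$. Since $n$ is even, this suffices when $|S|\le1$. Otherwise $c(S)\ge|S|/2$, and (1) follows again.

Now choose $c$ of total weight $\nu^*(H_Q)$. The coefficients in (1) then sum to $\frac n2(\Delta+2-\tau(Q))$. Substituting the uniform vector gives the lower bound. ∎

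When no edge is missing and $c=0$, (1) is the balanced biclique inequality of [6] or the even-clique inequality of [7].

## 3. Complexity for bipartite graphs

A *gadget* is an induced copy $K$ of $K_{\Delta-1,\Delta}$, with sides $A$ and $B$, where $|B|=\Delta$. Each vertex of $B$ has at most one edge leaving $K$, called a *pendant edge*. A *bundle* of $K$ is a nonempty set of pendant edges with a common end outside $K$.

This gadget was used for integral total coloring in [15, 18]. The next proposition shows that it also constrains fractional colorings.

**Proposition 2.** *For every bundle $F$ of a gadget $K$, the inequality*
$$x(V(K))+y(E(K))+y(F)\le\Delta\tag{2}$$
*is valid for $P_T(G)$. Let $T$ be a random total matching containing each element with probability $1/k$. If $F$ and $F'$ are bundles of $K$ with $m$ edges each, then $T$ meets exactly one of them with probability at most*
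$$2\Big(\Delta-\frac{\Delta^2+\Delta-1+m}{k}\Big).$$

**Proof:** Let $z$ be the common end of $F$. Apply (1) to the template with sides $A\cup\{z\}$ and $B$, taking $c$ to be the indicator of $z$. This implies (2).

The gadget has $\Delta^2+\Delta-1$ elements, so the expression in parentheses is the expected slack of $T$ in (2). The slacks for $F$ and $F'$ are nonnegative integers. If $T$ meets exactly one bundle, they differ, so one of them is at least $1$. Markov's inequality completes the proof. ∎

**Theorem 1.** *For every fixed $\Delta\ge3$, it is NP-complete to decide whether a $\Delta$-regular bipartite graph $G$ has $\chi''_f(G)=\Delta+1$. It is even NP-hard to distinguish $\chi''(G)=\Delta+1$ from $\chi''_f(G)>\Delta+1$.*

**Proof:** Membership in NP follows from Carathéodory's theorem. Put $q=\Delta+1$. We reduce from $q$-colorability of a graph $\Gamma$.

*Construction.* Take a variable $(v,i)$ for each $v\in V(\Gamma)$ and $i\in\mathbb Z_q$. Consider the pairs $\{(v,i),(v,j)\}$ with $i\ne j$, and the pairs $\{(u,i),(v,i)\}$ with $uv\in E(\Gamma)$. Add $\Delta-2$ new variables to each pair, and call the resulting sets *constraints*.

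For a variable lying in $r$ constraints, take a ring of gadgets $K_1,\dots,K_{2r}$, with indices modulo $2r$. Join $K_{2j-1}$ to $K_{2j}$ by $\Delta-2$ edges, and join $K_{2j}$ to $K_{2j+1}$ by one edge. These edges are pairwise disjoint and run between $B$-sides. Each $B$-side has one unused vertex, its *port*.

For each constraint take two vertices $z,z'$. If it is the $j$-th constraint of a variable, join $z$ to the port of $K_{2j-1}$ and $z'$ to the port of $K_{2j}$. The resulting graph $G$ is simple and $\Delta$-regular. It is bipartite: one class consists of the $B$-sides of odd gadgets, the $A$-sides of even gadgets, and the vertices $z'$.

*Suppose that $\chi''_f(G)=q$.* Let $T$ be a corresponding random total matching. For $m=1$ and $k=q$, the bound in Proposition 2 is zero. Hence, almost surely, $T$ contains all pendant edges of a ring or none. Call a variable *true* in the first case.

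Each variable is true with probability $1/q$, and no constraint has two true variables. Thus, almost surely, exactly one $(v,i)$ is true for every $v$. This defines a proper $q$-coloring of $\Gamma$.

*Suppose that $\Gamma$ has a proper $q$-coloring $\psi$.* Label $(v,i)$ by $\psi(v)+i$, and label the new variables so that each constraint has $\Delta$ distinct labels. In each ring, color all $A$-vertices and pendant edges with the label of the variable. Give $z$ and $z'$ the label absent from their constraint.

Let $J$ be the graph on the $B$-vertices of one ring, obtained by making each $B$-side a clique and keeping the edges between gadgets. Forbid the label of the ring at every vertex of $J$. At each port, also forbid the color of its outside neighbor. Each vertex then has as many allowed colors as its degree in $J$.

A 2-connected graph that is neither complete nor an odd cycle can be colored from any such lists [1, 3], and $J$ is such a graph. Thus each $B$-side receives all $\Delta$ colors other than the label. Extend this row of colors to a Latin square, and use the other $\Delta-1$ rows for the edges at the vertices of $A$. This gives $\chi''(G)=q$. ∎

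Larger bundles give a gap that does not shrink with $\Delta$. We use the following result of [5], which builds on [17]. For some $\zeta>0$, it is NP-hard to distinguish 3-colorable 5-regular graphs from those in which every assignment of three colors leaves at least a $\zeta$-fraction of the edges monochromatic.

**Theorem 2.** *There is an absolute constant $\alpha>0$ such that, for every sufficiently large fixed $\Delta$, it is NP-hard to distinguish $\chi''_f(G)\le\Delta+\frac43$ from $\chi''_f(G)>\Delta+\frac43+\alpha$ on bipartite graphs of maximum degree $\Delta$.*

**Proof:** Let $\Gamma$ be 5-regular. Take variables $(v,i)$ for $v\in V(\Gamma)$ and $i\in\mathbb Z_3$. Take the constraints $\{(v,0),(v,1),(v,2)\}$, and the constraints $\{(u,i),(v,i)\}$ for $uv\in E(\Gamma)$.

Replace the six occurrences of each variable by copies $s_1,\dots,s_6$. For $j\le5$, add new variables $p_j,q_j$ and constraints $\{s_j,p_j,q_j\}$ and $\{s_{j+1},p_j,q_j\}$. Every variable now lies in at most three constraints.

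Put $m=\lfloor\Delta/3\rfloor$. The graph $G$ has a gadget for each variable, a vertex for each constraint, and a bundle of $m$ edges for each incidence. It is bipartite and has maximum degree $\Delta$.

*Suppose that $\Gamma$ is 3-colorable.* As before, we can label the variables by $\mathbb Z_3$ with distinct labels in each constraint. Put $k=\Delta+1+m/\Delta$. Choose disjoint sets $I_0,I_1,I_2,I_*\subseteq[0,k)$ of measures $m,m,m,1$, and give $I_*$ to every constraint vertex. For a gadget with label $i$, distribute the measure of its elements as follows.

| Colors | Each edge of the gadget | Elements receiving measure 1 |
|---|---|---|
| $I_i$ | $(m-1)/\Delta$ | vertices of $A$, pendant edges |
| $I_*$ | $1/\Delta$ | none |
| the rest, of measure $\Delta-m+m/\Delta$ | $1-m/\Delta$ | vertices of $B$ |

In each row the vertices used form a stable set, and the demand of any vertex together with its incident edges is at most the available measure. Regard each vertex demand as a demand on an edge to a new leaf. The integrality of the bipartite matching polytope then shows that the row can be realized. Bundles at a common constraint vertex use different sets $I_i$. Hence $\chi''_f(G)\le k\le\Delta+\frac43$.

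*Suppose that $\chi''_f(G)\le k:=\Delta+\frac43+\alpha$.* Put $\xi=\alpha+1/\Delta$, and let $T$ be a random total matching with all marginals $1/k$. Call a variable *true* if $T$ meets each of its bundles of size $m$. The bound in Proposition 2 is at most $4\xi$. So each variable is true with probability at least $m/k-8\xi=\frac13-O(\xi)$.

No constraint has two true variables. Therefore a constraint of size three has exactly one with probability $1-O(\xi)$. Fix $T$ for which only $O(\xi)|V(\Gamma)|$ of these constraints fail to have one. For all but $O(\xi)|V(\Gamma)|$ vertices $v$, the copies of each $(v,i)$ agree and exactly one $(v,i)$ is true. These vertices are properly 3-colored, so only an $O(\xi)$-fraction of the edges need be monochromatic. This is less than $\zeta$ when $\alpha$ is small and $\Delta$ is large. ∎

## 4. An exact formula near Δ+2

**Theorem 3.** *There are absolute constants $\theta>0$ and $\Delta_0$ such that every graph $G$ of maximum degree $\Delta\ge\Delta_0$ satisfies*
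$$\Delta+2-\tau(G)\ \le\ \chi''_f(G)\ \le\ \Delta+2-\min\{\tau(G),\theta\}.$$
*In particular, if $\chi''_f(G)>\Delta+2-\theta$, then $\chi''_f(G)=\Delta+2-\tau(G)$.*

Our starting point is the approach of Kilakos and Reed [14]: choose a stable set $S$, and put weight about $1/\Delta$ on each edge of $G-S$. The neighbors of $S$ then have spare capacity, and we augment along alternating walks between them. This gives a gain everywhere except in templates with few missing edges. We contract those templates first and color them optimally afterwards.

Until the proof of Theorem 3 itself, $G$ is $\Delta$-regular and $\Delta$ is sufficiently large. Fix
$$\eta=10^{-3},\qquad\varepsilon=10^{-5},\qquad\gamma=10^{-7}.$$
The constant $\theta\le\gamma$ is defined in Section 4.3.

### 4.1. Cores

Write $d(X)=|\delta(X)|$. A singleton has $d(X)=\Delta$. Since $d(X)\ge|X|(\Delta+1-|X|)$,
$$|X|\ge2\ \text{ and }\ d(X)\le1.5\Delta\quad\Longrightarrow\quad|X|\ge\Delta.\tag{3}$$
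We also use the standard inequalities
$$d(X\setminus Y)+d(Y\setminus X)\le d(X)+d(Y),\qquad d(X\cap Y)\le d(X)+d(Y).\tag{4}$$

A *core* is an inclusion-minimal nonempty set $C$ with $d(C)\le\varepsilon\Delta$. By (4), distinct cores are disjoint.

**Definition 2.** Let $Q$ be a graph on a nonempty set $C\subseteq V$. Suppose that $Q$ is complete of even order at most $1.01\Delta$, or complete bipartite with sides of size at most $1.01\Delta$. For $v\in C$, let $f(v)$ be the number of edges of $G$ at $v$ that are not in $Q$. We call $Q$ a *frame* if $\sum_{v\in C}f(v)\le\varepsilon\Delta$. A vertex with $f(v)=0$ is *clean*.

**Lemma 1.** *Let $Q$ be a frame on $C$.*

1. *$|C|$ is even, and $Q$ is $r$-regular with $\Delta\le r\le1.01\Delta$. Exactly $r-\Delta+f(v)\le0.011\Delta$ edges of $Q$ at $v$ are missing from $G$.*
2. *If $Y\subseteq C$, $|Y|\ge2$ and $d(Y)\le1.5\Delta$, then $|Y|>|C|/2$.*
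3. *$C$ is a core.*

**Proof:** If $Q$ has sides $A,B$, counting $E(Q)\cap E$ from both sides gives $\Delta\,\big||A|-|B|\big|\le\varepsilon\Delta$. So $Q$ is regular and $|C|$ is even. Since $d(C)\le\varepsilon\Delta$, (3) gives $|C|\ge\Delta$. Hence there is a clean vertex, and part 1 follows.

In part 2 we have $|Y|\ge\Delta$, which suffices if $Q$ is complete. If $Q$ is bipartite, then
$$\Delta|Y|-1.5\Delta\le2|E[Y]|\le|Y|^2/2+\varepsilon\Delta,$$
so $|Y|\ge2\Delta-4>|C|/2$.

Finally, if a nonempty proper subset $Y$ of $C$ had $d(Y)\le\varepsilon\Delta$, part 2 would apply to both $Y$ and $C\setminus Y$. This is impossible. ∎

A core is *framed* if it has a frame, and we fix one frame for each such core. A framed core is *tight* if $r=\Delta$, and *loose* otherwise. The frame of a tight core is a template.

A core of even size with no frame is *plain*. It has more than $1.01\Delta$ vertices, since otherwise the complete graph on it would be a frame.

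An element is *outer* unless it is a vertex or edge of $G[C]$ for a tight core $C$. Sections 4.2–4.4 prove the following.

**Proposition 3.** *There is a random total matching that consists of outer elements, contains at most one edge of $\delta(C)$ for every tight core $C$, and contains each outer element with probability at least $1/(\Delta+2-\theta)$.*

### 4.2. The stable set

Order $V$ uniformly at random, and let $S_0$ be the set of vertices that precede all their neighbors. This set is stable and contains each vertex with probability $1/(\Delta+1)$. We modify it inside each loose core $C$.

Put $j=r-\Delta\ge1$. At least $\Delta j/2$ edges of the frame are missing from $G$. At most $2\varepsilon\Delta j$ of them have an end that is not clean. The others form a graph of maximum degree at most $j$ with at least $0.4\Delta j$ edges. So we can fix at least $\Delta/5$ disjoint missing edges $a_ib_i$ with clean ends.

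Call the pair $a_ib_i$ *active* if $S_0\cap C=\{a_i\}$, and let $p_i$ be the probability of this event. We claim that
$$\frac1{5\Delta}\le p_i\le\frac1{\Delta+1}.$$
The upper bound is clear. With probability at least $0.24/\Delta$, the first vertex of $C$ is $a_i$ and the second is a clean neighbor of $a_i$. At most $0.02\Delta$ other vertices of $C$ are adjacent to neither. Each of those has at least $0.99\Delta$ neighbors in the rest of $C$, so it lies in $S_0$ with conditional probability at most $1/(0.99\Delta)$. A union bound proves the claim.

Obtain $S$ from $S_0$ as follows. If $a_ib_i$ is active, add $b_i$. If $b_i\in S_0$, delete it with probability $(\Delta+1)p_i$. Then $S$ is stable and still contains each vertex with probability $1/(\Delta+1)$. It differs from $S_0$ only at clean vertices of loose cores.

For each active pair $a_ib_i$, put $g'_e=1/(10\Delta^2)$ on every edge joining a neighbor of $a_i$ to a neighbor of $b_i$. Put $g'_e=0$ elsewhere. This vector vanishes on edges meeting $S$. Moreover, $g'(\delta(v))\le0.1/\Delta$, and $g'(\delta(v))=0$ unless $v$ has a neighbor in an active pair.

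Let $v$ lie in a loose core. In the frame, $v$ is adjacent to at least one vertex of every pair. By Lemma 1, the same holds in $G$ for at least $0.18\Delta$ pairs. If, say, $va_i\in E$, then $v$ and $b_i$ have at least $r-1$ common neighbors in the frame, and hence at least $0.9\Delta$ in $G$. So $g'(\delta(v))\ge0.09/\Delta$ when this pair is active. Therefore
$$\mathbb E\,g'(\delta(v))\ge0.003/\Delta\qquad\text{for every $v$ in a loose core.}\tag{5}$$

### 4.3. Alternating walks

We first specify where an augmenting walk may end. Every vertex of a framed core is *open*. A vertex of a plain core $C$ is open if it has a neighbor in $S_0$ and $|S_0\cap C|\ge2$. Any other vertex is open if it has a neighbor in $S_0$.

Two vertices $u,u'$ are *opposite* if $|N(u)\cap N(u')|\le\eta\Delta$ and at most $\eta\Delta^2$ pairs in $N(u)\times N(u')$ are non-adjacent. No vertex is opposite to itself.

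**Lemma 2.** *There is an absolute constant $c\in(0,1]$ such that any two vertices $u,u'$ that are not opposite, possibly equal, are both open with probability at least $c$.*

**Proof:** Let $1\le j\le4$ and $|Y|\le3\Delta$, and consider a family of $\Omega(\Delta^j)$ stable $j$-subsets of $Y$. For each member $X$, consider the event that $X$ consists of the first $j$ vertices of $Y\cup N(X)$. It has probability at least $(7\Delta)^{-j}$ and implies $X\subseteq S_0$. These events are disjoint, so $S_0$ contains a member with probability $\Omega(1)$. It thus suffices to find such a family in which each member, if contained in $S_0$, makes both vertices open.

If $u$ lies in a plain core $C$, choose $Y_u$ with $N(u)\cap C\subseteq Y_u\subseteq C$ and $|Y_u|=\lceil1.01\Delta\rceil$. Otherwise put $Y_u=N(u)$. Take $Y=Y_u\cup Y_{u'}$.

Call a vertex of a core *inner* if all its neighbors lie in that core. All but at most $\varepsilon\Delta$ vertices of a core are inner. If $u$ lies in a plain core, each inner neighbor $a$ of $u$ has $\Omega(\Delta)$ *companions*, that is, inner vertices of $Y_u$ distinct from and non-adjacent to $a$.

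Suppose first that one of the two vertices, say $u$, lies in a plain core $C$ that does not contain the other. Choose an inner neighbor of $u$ and a companion. If $u'$ lies in a plain core, do the same for $u'$. Otherwise choose a neighbor of $u'$ outside $C$. The resulting sets are stable and form a suitable family.

In the remaining case, $u$ and $u'$ lie in the same plain core, or neither lies in a plain core. If they have more than $\eta\Delta$ common neighbors, choose one; in a plain core, choose an inner one and add a companion. Otherwise $N(u)\times N(u')$ has more than $\eta\Delta^2$ non-adjacent pairs. Discard the pairs with equal entries and, in a plain core, the pairs not contained in that core. This removes at most $\Delta+2\varepsilon\Delta^2$ pairs, and the rest form a suitable family. ∎

**Lemma 3.** *There is an absolute constant $L$ with the following property. For each vertex $u$ outside the framed cores, there is a random walk $W_u$ of odd length at most $11$, from $u$ to a vertex not opposite to $u$. Summed over all $u$, the expected number of traversals of any edge is at most $L$, and so is the expected number of walks ending at any vertex.*

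**Proof:** If $u$ has no opposite vertex, take one uniformly random step. Let $R$ be the set of the other vertices outside the framed cores. For $u\in R$, fix an opposite vertex $u'$ and put
$$A_u=\{v:|N(v)\cap N(u)|\ge0.7\Delta\},\qquad B_u=\{v:|N(v)\cap N(u')|\ge0.7\Delta\}.$$
These sets are disjoint, and $u\in A_u$.

Counting non-adjacent pairs gives $|N(u')\setminus A_u|\le\eta\Delta/0.3$. By regularity, at most $\eta\Delta^2$ pairs in $N(u)\times(V\setminus N(u'))$ are adjacent, so $|A_u\setminus N(u')|\le\eta\Delta/0.7$. Hence $A_u$ differs from $N(u')$ in at most $5\eta\Delta$ vertices. The same holds for $B_u$ and $N(u)$. We obtain four facts.

(a) Each vertex of $A_u$ has at least $0.69\Delta$ neighbors in $B_u$, so any two have at least $\Delta/3$ common neighbors there. Each vertex outside $A_u$ has at least $\Delta/4$ neighbors outside $B_u$. The same holds with $A_u$ and $B_u$ exchanged.

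(b) Every vertex $u''$ opposite to $u$ lies in $B_u$, because $N(u'')$ also differs from $A_u$ in at most $5\eta\Delta$ vertices. In particular, $u$ has at most $2\Delta$ opposite vertices.

(c) Each vertex $v$ lies in $A_u\cup B_u$ for at most $4\Delta$ choices of $u$. Indeed, $v\in A_u$ gives at least $0.7\Delta$ walks of length two from $v$ to $u$, and $v\in B_u$ gives at least $0.48\Delta^2$ walks of length three.

(d) An *exit* is a directed edge $(v,z)$ with $v\in A_u$ and $z\notin B_u$, or with $v\in B_u$ and $z\notin A_u$. There are more than $\varepsilon\Delta$ exits. Otherwise the complete bipartite graph with sides $A_u,B_u$ would be a frame containing $u$.

*A first walk.* Choose an exit $(v,z)$ uniformly. If $v\in A_u$, walk from $u$ to $v$ through a uniform common neighbor in $B_u$. If $v\in B_u$, step to a uniform neighbor of $u$ in $B_u$, and continue to $v$ through a uniform common neighbor in $A_u$. Then take the exit.

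We are now outside $B_u$ at time $3$, or outside $A_u$ at time $4$. Continue until time $5$, choosing each step uniformly subject to being outside $A_u$ at time $4$ and outside $B_u$ at time $5$. Call this walk $W'_u$. By (b), its end is not opposite to $u$. By (a), it ends at any given vertex with probability at most $4/\Delta$.

By (a) and (c), the steps before the exits put total expected load $O(1)$ on each directed edge. By (c) and (d), the exits put load at most $4/\varepsilon$. Each later step multiplies a bound on the load by at most $4$, since a vertex has $\Delta$ incoming edges and each walk has at least $\Delta/4$ choices. So all edge loads are $O(1)$.

*Spreading the ends.* Let $\ell(z)$ be the expected number of walks $W'_u$ ending at $z$. If $W'_u$ ends at $z$ and $\ell(z)\le16$, put $W_u=W'_u$.

Otherwise choose a vertex $u_1\in R$ and a walk $W$ from $u_1$ to $z$, with probability $\Pr(W'_{u_1}=W)/\ell(z)$. Follow $W$ backwards and take one more uniform step. Any given vertex equals $u_1$ with probability at most $1/(4\Delta)$, and so the same bound holds for the final vertex. By (b), the final vertex is opposite to $u$ with probability at most $1/2$. Condition this continuation on not ending opposite to $u$, and append it to $W'_u$. The resulting walk $W_u$ has length $11$.

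Without the conditioning, each $W$ is followed backwards at most $\Pr(W'_{u_1}=W)$ times in expectation, because the total mass arriving at $z$ is $\ell(z)$. Thus the continuations put load $O(1)$ on each edge and mass at most $1$ on each final vertex. Conditioning at most doubles these quantities. ∎

For a walk $W$ of odd length, let $\pi_W\in\mathbb R^E$ be the sum of its edges with alternating signs $+,-,\dots,+$. Then $\pi_W(\delta(v))$ is the number of ends of $W$ equal to $v$.

Call $W$ *usable* if it avoids $S$ and both its ends are open. Define
$$g=\frac{\gamma}{(L+1)\Delta}\sum_u\ \sum_{W\text{ usable}}\Pr(W_u=W)\,\pi_W,\qquad\theta=\frac{\gamma c}{8(L+1)}.$$
The random vector $g$ vanishes on edges meeting $S$. It satisfies $|g_e|\le\gamma/\Delta$ and $0\le g(\delta(v))\le\gamma/\Delta$. Also, $g(\delta(v))=0$ unless $v$ is open.

By Lemma 2, every possible value of $W_u$ is usable with probability at least $c-12/(\Delta+1)\ge c/2$. Hence
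$$\mathbb E\,g(\delta(v))\ge4\theta/\Delta\qquad\text{for every $v$ outside the framed cores.}\tag{6}$$

### 4.4. The matching

We use Edmonds' theorem [2]. A nonnegative vector $y$ on the edges of a loopless multigraph is a convex combination of matchings if and only if $y(\delta(v))\le1$ for all $v$, and $y(E[U])\le(|U|-1)/2$ for all sets $U$ of odd size.

Call a set $X\subseteq V$ *thin* if $|X|\ge2$ and $d(X)\le1.25\Delta$. By (3), a thin set has at least $\Delta$ vertices. Build a family $\mathcal Z$ by repeatedly choosing a smallest thin set disjoint from those already chosen.

**Lemma 4.** *For every thin set $X$ there is $Z\in\mathcal Z$ with $|Z\setminus X|\le1$.*

**Proof:** Let $X$ be a smallest counterexample, and let $Z$ be the first chosen set that meets it. Then $|Z|\le|X|$, and no proper subset of $Z$ is thin. Since $|Z\setminus X|\ge2$, we have $d(Z\setminus X)>1.25\Delta$. By (4), $d(X\setminus Z)<1.25\Delta$. Moreover, $|X\setminus Z|\ge|Z\setminus X|\ge2$. So $X\setminus Z$ is a smaller counterexample. ∎

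Say that $Z\in\mathcal Z$ is *hit* if $S_0$ contains a vertex of $Z$ with at most $\sqrt\Delta$ neighbors outside $Z$. The first vertex of $Z$ in the random order has more outside neighbors than this with probability at most $1.25/\sqrt\Delta$. Otherwise it is preceded by an outside neighbor with probability at most $1/\sqrt\Delta$.

Let $F$ be the union of the members of $\mathcal Z$ that are not hit. Each vertex lies in $F$ with probability at most $3/\sqrt\Delta$.

**Proof of Proposition 3:** Put $h=g+g'$, so that $|h_e|\le2\gamma/\Delta$. Define deterministic weights $w$ and a random vector $y$ by
$$w_e=\frac{\Delta+1}{\Delta-1}\Big(\frac1{\Delta+2-2\theta}-\mathbb E\,h_e\Big),\qquad 
y_e=\begin{cases}w_e+h_e&\text{if }e\cap S=\emptyset,\\0&\text{otherwise.}\end{cases}$$
An edge avoids $S$ with probability $(\Delta-1)/(\Delta+1)$. Hence $\mathbb E\,y_e=1/(\Delta+2-2\theta)$. We have $|w_e-1/\Delta|\le3\gamma/\Delta$, and $|y_e-1/\Delta|\le5\gamma/\Delta$ when $e$ avoids $S$.

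Obtain $y'$ from $y$ by multiplying by $1-2/\Delta$ on every edge meeting $F$. Then
$$\mathbb E\,y'_e\ge\frac1{\Delta+2-2\theta}-O(\Delta^{-5/2})\ge\frac1{\Delta+2-\theta}.$$

Let $G^*$ be the multigraph obtained by deleting the outer vertices of $S$ and contracting each tight core to a *terminal*, with loops removed. We show that, in every outcome, $y'$ restricted to $G^*$ is a convex combination of matchings. A random matching with these marginals, together with the outer vertices of $S$, then proves the proposition.

*Degree constraints.* Put $\sigma_v=1-w(\delta(v))$. Expanding the definition gives
$$\sigma_v=\mathbb E\,h(\delta(v))-2\theta/\Delta+O(\Delta^{-2}).$$
By (5) and (6),
$$\theta/\Delta\le\sigma_v\le1/\Delta\ \text{ outside framed cores},\qquad\sigma_v\ge(0.002+\gamma)/\Delta\ \text{ in loose cores}.\tag{7}$$

Put $\kappa_z=0.8$ if $z$ belongs to an active pair, and $\kappa_z=1-5\gamma$ otherwise. Put $\rho_v=0.002$ if $v$ lies in a loose core, and $\rho_v=0$ otherwise. For every outer vertex $v\notin S$,
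$$1-y(\delta(v))=\sigma_v+\sum_{s\in N(v)\cap S}w_{vs}-h(\delta(v))\ \ge\ \frac1\Delta\Big(\rho_v+\sum_{s\in N(v)\cap S}\kappa_s\Big).\tag{8}$$
Indeed, outside the framed cores, $h(\delta(v))$ is at most $\gamma/\Delta$ and vanishes unless $v$ has a neighbor in $S$. We charge it to that neighbor. In a loose core, we charge $g(\delta(v))$ to $\sigma_v$, and $g'(\delta(v))$ to a neighbor in the active pair.

At a terminal, the total weight is at most $2\varepsilon$. So both $y$ and $y'$ satisfy the degree constraints.

*Odd-set constraints.* For $U\subseteq V(G^*)$, put
$$\varphi(U)=|U|-2y'(E[U])=\sum_{v\in U}\big(1-y'(\delta(v))\big)+y'(\delta(U)).$$
Replacing $y'$ by $y$ cannot increase this quantity. Suppose that $U$ is a smallest set of odd size with $\varphi(U)<1$. Then $|U|\ge3$.

Let $U$ contain $t$ terminals, and let $U_0$ be the set of its other vertices. By (8),
$$1>\varphi(U)\ge(1-2\varepsilon)t+\frac1\Delta\sum_{v\in U_0}\rho_v+\frac1\Delta\sum_{vz}\kappa_z.\tag{9}$$
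The last sum runs over the edges $vz$ of $G$ with $v\in U_0$ and with $z$ neither in $U_0$ nor in a core contracted to a terminal of $U$.

It follows that $t\le1$. If $t=0$, then $d(U_0)\le1.25\Delta$. If $t=1$, the last sum has at most $2.5\varepsilon\Delta$ terms, so $d(U_0)\le4\varepsilon\Delta$. In both cases $U_0$ is thin.

**Claim 1.** *$U$ contains at most one vertex of each loose core $C$.*

Suppose that $|U\cap C|\ge2$. By (4), both $d(U_0\cap C)$ and $d(C\setminus U_0)$ are at most $1.5\Delta$. By (3) and Lemma 1, $|U\cap C|\ge\Delta$ and $|C\setminus U|\le1$. So the middle term of (9) is at least $0.002$, which forces $t=0$.

If $C\setminus U=\{z\}$, no pair of $C$ is active, because $U$ avoids $S$. Since $z$ has at least $(1-\varepsilon)\Delta$ neighbors in $U$, (9) gives $\varphi(U)\ge0.002+(1-5\gamma)(1-\varepsilon)>1$, a contradiction.

If $C\subseteq U$, then $\varphi(C)\ge0.002$ by (8). Hence
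$$\varphi(U)\ge\varphi(U\setminus C)+\varphi(C)-2y'(\delta(C))\ge\varphi(U\setminus C)+0.002-4\varepsilon.$$
As $|C|$ is even, this contradicts the choice of $U$. Claim 1 follows.

**Claim 2.** *For every thin $X\subseteq U_0$, some $s\in S$ outside the framed cores has at least $\Delta-2\sqrt\Delta$ neighbors in $X$.*

Take $Z\in\mathcal Z$ with $|Z\setminus X|\le1$. If $Z$ is not hit, at least $\Delta-1$ vertices $v\in U_0$ have $1-y'(\delta(v))\ge2/\Delta$. This would give $\varphi(U)\ge1$.

So some $s\in S_0\cap Z$ has at least $\Delta-2\sqrt\Delta$ neighbors in $X$. If $s$ lay in a framed core, at least two of these neighbors would lie in that core. This is excluded by the definition of $U_0$ for tight cores, and by Claim 1 for loose ones. Thus $s$ lies outside the framed cores, and so $s\in S$. Claim 2 follows.

By Claim 2, no nonempty $X\subseteq U_0$ has $d(X)\le4\varepsilon\Delta$. In particular $t=0$. Apply Claim 2 to $U$ to obtain a vertex $s$. By (9), at most $7\gamma\Delta$ edges of $G$ leave $U$ towards vertices other than $s$. Hence $C=U\cup\{s\}$ satisfies
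$$d(C)\le7\gamma\Delta+2\sqrt\Delta\le\varepsilon\Delta.$$

If $C$ properly contained a core $C'$, one of $C'$ and $C\setminus C'$ would be a nonempty subset of $U$ with cut at most $2\varepsilon\Delta$. So $C$ is a core. It has even size and contains $s$, so it is plain.

Since $S_0\cap C=S\cap C=\{s\}$, no vertex of $U$ is open. Thus $h(\delta(v))=0$ for every $v\in U$. By (7) and the identity in (8),
$$\varphi(U)\ge\sum_{v\in U}\sigma_v+\sum_{v\in U\cap N(s)}w_{vs}\ge\theta+(1-\sigma_s)-\frac4{\sqrt\Delta}>1.$$
This contradiction completes the proof. ∎

### 4.5. Coloring the tight cores

**Proposition 4.** *Let $C$ be a tight core with frame $Q$, and let $\Delta+2-\tau(Q)\le k\le\Delta+2$. Consider a fractional $k$-coloring of some elements outside $G[C]$, in which all edges of $\delta(C)$ are colored with pairwise disjoint sets. Then this coloring extends to $G[C]$.*

**Proof:** Put $n=|C|$, $H=H_Q$ and $m=|E(H)|$. The degree of $v$ in $H$ is $f(v)$. So $2m\le\varepsilon\Delta$ and $\tau(Q)\le2\varepsilon$. Let $Z$ be the set of vertices of $C$ that are not clean; then $|Z|\le\varepsilon\Delta$. A clean vertex has the same neighborhood in $G$ and in $Q$.

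Let $\lambda$ be a maximum fractional matching of $H$, and put $\mu=k-\Delta-1\in[1-\tau(Q),1]$. For each color we describe its class inside $C$. A vertex is *idle* if neither it nor an incident edge is in the class.

Reserve pairwise disjoint sets of colors, called *slots*, as follows.

1. Each edge of $G$ that meets $C$ and is not in $Q$ has a slot of measure $1$. For an edge of $\delta(C)$, this is its given set. The class contains this edge and, for each of its ends in $C$, a separate clean neighbor of that end.
2. Each $zz'\in E(H)$ has a slot of measure $\lambda_{zz'}$. The class contains $z$ and $z'$.
3. Each $z\in Z$ has a slot of measure $1-\lambda(\delta_H(z))$. The class contains $z$, and one clean neighbor of $z$ is idle.
4. Each $z\in Z$ has a slot of measure $\mu$. Here $z$ is idle, and the class contains one clean neighbor of $z$.

In a slot of type 1 with two ends in $C$, the frame is bipartite and both ends lie on one side. So the two clean neighbors are non-adjacent. We choose the slots of types 2 and 3 to avoid the colors of the at most $\varepsilon\Delta$ outside vertices with a neighbor in $C$. This is possible because all slots together have measure at most $3\varepsilon\Delta$.

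Next we use colors outside the slots to give the clean vertices average measure exactly $1$, separately on each side if $Q$ is bipartite.

- If $Q$ is complete, use classes with one clean vertex and one idle clean vertex. We need measure $n-|Z|-2m-\mu|Z|$. At least $k-|Z|-2m-\mu|Z|$ is available, and $k\ge n$.
- If $Q$ is bipartite, use classes with three clean vertices on one side and three idle clean vertices on the other. Each side needs measure at most $\Delta/3$.

Now split the edges of $E(Q)\cap E$ inside $Z$ into at most $|Z|$ matchings. Give these matchings disjoint sets of measure $1$ outside the slots. These sets may overlap the colors used in the preceding step.

For each color, the vertices of $C$ used or declared idle so far split into pairs adjacent in $Q$, and at most six of them are clean. The remaining vertices therefore induce in $Q$ an even clique or a balanced biclique. Most of them are clean, on each side in the bipartite case. Add to the class a perfect matching of this graph in which every edge has a clean end. All these edges belong to $G$.

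Finally, by subdividing the color sets, average over all permutations of the clean vertices, preserving the sides if $Q$ is bipartite. Every class is a total matching compatible with the given coloring. It remains to check the measures.

Every vertex has measure $1$, and so does every edge without a clean end. Each $z\in Z$ is idle on measure exactly $\mu$, so its edges have total measure $k-1-\mu=\Delta$. By symmetry, every edge from $z$ to a clean vertex has measure $1$.

The slots of types 1 and 2 contain total vertex measure $2m+2\nu^*(H)$ and have no idle vertices. In every other color, the vertices in the class are paired with the idle vertices by edges of $Q$. So the total idle measure is
$$n-2m-2\nu^*(H)=n(1-\tau(Q))\le n\mu.$$
If $Q$ is bipartite, this measure is divided equally between the sides, because $f$ sums to $m$ on each side.

Hence every clean vertex is idle on measure at most $\mu$, and its edges have total measure at least $\Delta$. Its edges to $Z$ have measure $1$. By symmetry, each of its other edges has measure at least $1$. We discard any excess. ∎

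**Proof of Theorem 3:** The lower bound is Proposition 1. Put $t=\min\{\tau(G),\theta\}$.

If $G$ is not regular, take two copies and join each vertex of degree less than $\Delta$ to its twin. A template meeting both copies has a vertex with at least $\Delta/2$ template neighbors in the other copy. It therefore misses at least $\Delta/2-1$ edges, and its defect exceeds $\theta$. Repeating this step, we embed $G$ in a $\Delta$-regular graph in which every template has defect at least $t$. So we may assume that $G$ is regular.

Put $k=\Delta+2-t$. Proposition 3 gives a fractional $k$-coloring of the outer elements in which the edges leaving any one tight core have disjoint sets. Apply Proposition 4 to the tight cores one at a time. This gives $\chi''_f(G)\le k$. ∎

**Corollary 1.** *There is a polynomial-time algorithm that, given a graph of maximum degree $\Delta\ge\Delta_0$, either computes $\chi''_f(G)$ exactly or correctly reports that $\chi''_f(G)\le\Delta+2-\theta$.*

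**Proof:** A template of defect less than $1/2$ has a vertex with no missing edge, on each side if it is bipartite. Such a vertex has the same neighborhood in the template and in $G$. So the template is the complete graph on $N(v)\cup\{v\}$ for some $v$, or the complete bipartite graph with sides $N(u),N(v)$ for some edge $uv$. Compute the defects of these at most $|V|+|E|$ candidates and apply Theorem 3. ∎

**Remark 1.** *Theorem 3 fails for every $\theta>1/3$, even for bipartite graphs.*

**Proof:** Let $\Delta$ be even. Take three gadgets $K_i$ and three vertices $z_i$, for $i\in\mathbb Z_3$. Join $K_i$ to each of $z_i$ and $z_{i+1}$ by a bundle of $\Delta/2$ edges. Each candidate in the preceding proof misses at least $\Delta/2$ edges, so $\tau(G)\ge1/2$.

Suppose that a total matching contains pendant edges of exactly $j$ gadgets. Then it has at most $j+1$ pendant edges and, by (2), at most $3\Delta-j$ elements inside the gadgets. Hence
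$$\chi''_f(G)\ge\frac{3(\Delta^2+2\Delta-1)}{3\Delta+1}=\Delta+\frac53-O(1/\Delta).\qquad∎$$

## 5. Conclusion and future works

Inequalities of biclique type govern both ends of the range of $\chi''_f$. At $\Delta+1$, many of them can be tight together, and their interaction makes the parameter NP-hard. Near $\Delta+2$, and for large $\Delta$, a single template inequality determines it.

Three questions remain open. The first is whether the assumption $\Delta\ge\Delta_0$ can be removed from Theorem 3. The second is the best value of $\theta$: our constant is very small, and Remark 1 suggests $1/3$ as a candidate. The third is to determine the constants $c\in(0,1)$ for which $\chi''_f(G)\le\Delta+1+c$ can be decided in polynomial time.
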